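# Nested CUR Decompositions, with Quasi-Polynomial Learning of Unambiguous Context-Free Languages from Uniform Examples and Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor $A$ of order $d$ and side $n$ is usually compressed by fixing one tree on its modes and approximating the unfoldings along that tree. An algorithm is presented which needs no tree. It is given a size bound $s$ and a family $\mathcal S$ of allowed sets of modes, for example all intervals. It may query entries of $A$ and sample entries with probability proportional to their squares. For every $A$ it returns a tensor $A'$, assembled from fibers of $A$ by nested $CUR$ products, such that with high probability

$$\|A-A'\|_F^2\le \inf_H\|A-H\|_F^2+\epsilon\|A\|_F^2 .$$

Here $H$ ranges over all nonnegative sum-product circuits with at most $s$ gates, and all tree tensor networks of rank at most $s$, that use only sets from $\mathcal S$. The running time and the size of the output are $n\,(|\mathcal S|/\epsilon)^{O(\log d)}s^{O(\log^2 d)}$. The comparison class contains tensors that are almost orthogonal to every tree network of rank $2^{o(\sqrt d)}$, whatever the tree.

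As a consequence, the words of length $d$ of any unambiguous context-free grammar in Chomsky normal form can be learned in quasi-polynomial time from uniformly random such words and membership queries. The number of misclassified strings is at most $\epsilon$ times the number of words. No parse trees are supplied, and the hypothesis is a thresholded circuit rather than a grammar.

## 1 Introduction

We consider the problem of compressing an array that is far too large to be read. For a matrix $A$, Drineas, Kannan, and Mahoney [9], building on [11], showed that a few columns $C$ and rows $R$, drawn with probabilities proportional to their squared lengths, determine a small matrix $U$ with $\|A-CUR\|_2\le\epsilon\|A\|_F$. Two aspects of their work are our starting point. First, the bound assumes nothing about $A$, so it applies equally well to the residual left by an earlier approximation. Second, in their constant time algorithm the cost of finding $U$ from the sample does not depend on the dimensions, so the matrix may be exponentially large.

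Exponentially large matrices arise as unfoldings of a tensor $A\in\mathbb R^{[n]^d}$. One must then decide which modes index the rows and which index the columns. The standard tensor formats decide this once, by means of a tree. For many tensors no single tree works. In the indicator tensor of a context-free language, for example, each word splits according to its own parse tree. The natural model for such tensors is a circuit, in which a sum may combine products that split the modes in different ways.

Let $\mathcal S$ be a family of sets of modes and let $s\ge2$. We compare against every tensor $H$ that uses only sets from $\mathcal S$ and is either a tree network of rank at most $s$ or the output of a nonnegative circuit with at most $s$ gates. Signed circuits with limited cancellation are also allowed; see Section 2.4. For an arbitrary $A$, we compute an approximation $A'$ with the following properties:

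1. $A'$ is built from fibers of $A$ by linear combinations and products $CUR$, in which the columns of $C$ and the rows of $R$ are tensors on fewer modes, built in the same way;
2. $A$ is accessed only by querying entries and by sampling entries with probability proportional to their squares, and no norms or marginal probabilities are needed;
3. for constant failure probability, the running time is $n\,(|\mathcal S|/\epsilon)^{O(\log d)}s^{O(\log^2d)}$;
4. with high probability, $|\langle A-A',H\rangle|\le\epsilon\|A\|_F\|H\|_F$ for all such $H$ simultaneously; and
5. with high probability, $\|A-A'\|_F^2\le\|A-H\|_F^2+\epsilon\|A\|_F^2$ for all such $H$ simultaneously.

For $d=2$, properties 4 and 5 give spectral and Frobenius norm bounds of the kind proved in [9]. Figure 1 lists some other cases.

| Comparison class | Running time |
|---|---|
| Tree networks and nonnegative circuits over intervals, or over rectangles of a grid | $n\,(d/\epsilon)^{O(\log d)}s^{O(\log^2d)}$ |
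| Tree networks and nonnegative circuits with no restriction on the sets | $n\,(2^d/\epsilon)^{O(\log d)}s^{O(\log^2d)}$ |
| Unambiguous grammars in Chomsky normal form with $g$ rules | $n\,\epsilon^{-O(\log d)}(gd)^{O(\log^2d)}$ |

*Figure 1: Summary of running times for constant failure probability.*

Two natural approaches run into difficulty. One could keep the dominant singular vectors of each allowed unfolding and project the gates of a good circuit onto them. However, terms belonging to different splits can become correlated under projection, and the resulting growth in norm compounds over the circuit. One could instead write $A$ as a short sum of products and approximate each factor recursively. Then the required accuracy is squared at every level, and is exponentially small after $\log d$ levels.

Our algorithm passes to each subproblem an entire unfolding of the current *residual*, and solves the subproblem again whenever that residual changes. The required accuracy then drops by only a fixed factor per level. A resampling step keeps the variances of all the necessary estimates bounded.

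The closest earlier results concern a prescribed network. Cross approximation for tensor trains was introduced in [16] and analyzed in [22, 19]. Tree-adaptive heuristics appear in [4], and sketching algorithms that read the whole input appear in [15]. For an arbitrary input given as copies of a quantum state, Bakshi et al. [3] compete in polynomial time with all tensor trains in a given order. Cedillo Vayson de Pradenne and Cotler [5] treat proper learning, including on a given tree. Section 4.2 shows that no method whose output is a tree network of quasi-polynomial rank can have property 5.

In grammatical inference, Angluin [1] learns regular languages from membership and equivalence queries. Efficient algorithms for context-free grammars have relied on structural information, such as the shapes of the parse trees [21, 7], or have been restricted to subclasses [6]. Under arbitrary distributions, learning general context-free grammars with membership queries is cryptographically hard [2]. We know of no earlier quasi-polynomial guarantee for all unambiguous grammars from uniform examples and membership queries.

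Several ingredients of the proof are borrowed. Extending only those candidates that carry weight in a reduced density matrix is the approach of [3], and is analogous to the Fourier search of [13]. The termination argument is an energy increment, as in [10]. Estimating inner products from samples and queries follows Van den Nest [25] and Tang [23], and importance resampling is standard [14]. The depth reduction is that of Valiant, Skyum, Berkowitz, and Rackoff [24]; see also [20]. Gore et al. [12] used depth reduction to sample from a *known* grammar in quasi-polynomial time.

Section 2 contains background. Section 3 describes and analyzes the NestedCUR algorithm. Section 4 applies it to circuits, trees, and grammars, and Section 5 discusses what remains open.

## 2 Review of Relevant Background

### 2.1 Review of Linear Algebra

Throughout, $d\ge2$. For $S\subseteq[d]$, let $E_S$ be the space of real functions on $[n]^S$, with $E_\emptyset=\mathbb R$. We write $\|\cdot\|$ for the Euclidean, i.e., Frobenius, norm. The spectral and nuclear norms of a matrix are $\|\cdot\|_2$ and $\|\cdot\|_*$, and they satisfy $|\langle X,Y\rangle|\le\|X\|_2\|Y\|_*$.

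For $w\in E_S$ and $I\subseteq S$, the *unfolding* $w_{(I)}$ is $w$ viewed as a matrix with rows indexed by $[n]^I$. The columns of $w_{(i)}$ are the mode-$i$ *fibers*. An operator on $E_I$ acts on $E_S$ by tensoring with the identity $\mathrm{Id}$.

A positive semidefinite operator $\rho$ on $E_S$ defines the seminorm $|w|_\rho=(w^T\rho w)^{1/2}$. For $I\subseteq S$, the *partial trace* $\rho_I$ is the operator on $E_I$ with $\operatorname{tr}(\rho_IO)=\operatorname{tr}(\rho(O\otimes \mathrm{Id}))$ for all $O$. It is positive semidefinite and has the same trace as $\rho$. For example, $(ww^T)_I=w_{(I)}w_{(I)}^T$. If $u\in E_I$ and $v\in E_{S\setminus I}$, then $uu^T\otimes vv^T\preceq\|v\|^2uu^T\otimes\mathrm{Id}$, and hence

$$|u\otimes v|_\rho\le|u|_{\rho_I}\|v\|.\tag{1}$$

For a matrix $B$ with columns in $E_S$, define

$$N_B=(\mathrm{Id}+BB^T)^{-1}=\mathrm{Id}-BWB^T,\qquad W=(\mathrm{Id}+B^TB)^{-1}.\tag{2}$$

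If $B$ has no columns, then $N_B=\mathrm{Id}$. Both $N_B$ and $W$ are symmetric with eigenvalues in $(0,1]$.

**Lemma 1** *(a) If $\|u\|\le1$, then $u-N_Bu=B\beta$ for some $\beta$ with $\|\beta\|\le1$ and $\|B\beta\|\le1$.*

*(b) Let $\rho\succeq0$ and $\sigma=N_B\rho N_B$. Appending to $B$ a column $b$ with $\|b\|\le1$ decreases $\operatorname{tr}(\rho N_B)$ by at least $|b|_\sigma^2/2$.*

*Proof:* Write $N=N_B$. Since $\mathrm{Id}-N=BB^TN$, we may take $\beta=B^TNu$. Then $\|\beta\|^2=u^TN(\mathrm{Id}-N)u\le1$ and $\|B\beta\|=\|(\mathrm{Id}-N)u\|\le1$. For (b), the Sherman–Morrison formula shows that $N$ is replaced by $N-Nbb^TN/(1+b^TNb)$, and the denominator is at most 2. ∎

### 2.2 Review of the Sampling Model

The input is a nonzero tensor $A\in E_{[d]}$, and we put $a=A/\|A\|$. A *query* returns $A(x)$ for a chosen $x\in[n]^d$. A *sample* returns a random index $x$ with probability $a(x)^2$. The algorithm is not told $\|A\|$.

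Queries, samples, arithmetic operations, and uniform random numbers have unit cost. As in [9], eigenproblems for explicit matrices are solved exactly in polynomial time.

### 2.3 Review of Approximate Matrix Multiplication

The following result is proved in [8]. It is the case of Theorem 1 of [9] that concerns the product $FF^T$.

**Theorem 1** *Let $F$ be a nonzero matrix. Form $C$ from $c$ independent draws, each of which picks the column $F^{(j)}$ with probability $p_j=\|F^{(j)}\|^2/\|F\|^2$ and divides it by $\sqrt{cp_j}$. With probability at least $1-\delta$,*

$$\|FF^T-CC^T\|\le\frac{1+\sqrt{8\log(1/\delta)}}{\sqrt c}\,\|F\|^2 .$$

Any value of $c$ is allowed, since $F$ may be padded with zero columns. If $\Pi$ is the orthogonal projector onto the span of the sampled columns, then $(\mathrm{Id}-\Pi)C=0$, so

$$\|(\mathrm{Id}-\Pi)F\|_2^2\le\|FF^T-CC^T\|.\tag{3}$$

### 2.4 Review of Tree Networks and Circuits

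Let $\mathcal S$ be an explicitly listed family of nonempty subsets of $[d]$ that contains $[d]$ and all singletons.

A *tree* is obtained by splitting $[d]$ recursively into two nonempty parts until singletons remain. Its nodes are the sets that occur. A tensor $H$ is a *tree network of rank at most $k$* on this tree if $\operatorname{rank}H_{(S)}\le k$ for every node $S$. The network is *over $\mathcal S$* if all nodes belong to $\mathcal S$.

A *circuit* is a directed acyclic graph in which each gate $h$ has a *scope* $S_h\subseteq[d]$ and computes a tensor in $E_{S_h}$, also denoted $h$. There are three kinds of gates:

- An input gate has a singleton scope and holds an arbitrary vector.
- A product gate has two children with disjoint scopes and computes their tensor product.
- A sum gate computes a weighted sum of children that all have its own scope.

The output $H$ has scope $[d]$. The circuit is *over $\mathcal S$* if all scopes belong to $\mathcal S$. Circuits with nonnegative inputs and weights are the sum-product networks of [18].

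Let $\bar H$ be the output obtained when all weights and input entries are replaced by their absolute values. We define the comparison class $\mathcal H(\mathcal S,s)$ to consist of

- all tree networks over $\mathcal S$ of rank at most $s$, and
- all outputs $H$ of circuits over $\mathcal S$ that have at most $s$ gates and satisfy $\|\bar H\|\le s\|H\|$.

The last inequality holds automatically for nonnegative circuits.

## 3 The Nested CUR Decomposition

In this section we compete with a class of tensors that is defined by a norm condition and a depth bound. Section 4 shows that logarithmic depth suffices for $\mathcal H(\mathcal S,s)$.

### 3.1 The Algorithm

Fix a number $\Lambda\ge1$ and a family $\mathcal D$ of nonempty subsets of $[d]$ containing $[d]$ and all singletons. A *split* of $S\in\mathcal D$ is a partition $S=I\cup J$ with $I,J\in\mathcal D$.

Define sets $K_j(S)\subseteq E_S$ as follows. If $|S|=1$, then $K_j(S)$ is the unit ball for every $j\ge0$. If $|S|\ge2$, then $K_0(S)=\{0\}$, and for $j\ge1$ the set $K_j(S)$ consists of all finite sums

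$$w=\sum_t\lambda_t\,u_t\otimes v_t\quad\text{with}\quad\|w\|\le1,\quad\sum_t|\lambda_t|\le\Lambda,\tag{4}$$

where $(I_t,J_t)$ is a split of $S$, $u_t\in K_{j-1}(I_t)$, and $v_t\in K_{j-1}(J_t)$. Different terms may use different splits, and the number of terms is not restricted. These sets increase with $j$ and with $\Lambda$.

The NestedCUR algorithm, presented in Figure 2, competes with $K_D([d])$.

> **NestedCUR Algorithm**
>
> **Input:** samples and queries of $A$; $\mathcal D$; $\Lambda\ge1$; an integer $D\ge1$; $\epsilon,\delta\in(0,1)$.
>
> **Output:** a circuit for $A'$.
>
> - Set $\tau_0=\epsilon/11$, $\zeta=\tau_0/(d\Lambda^D)$, and $c=\lceil(1+\sqrt{8\log(2d/\delta)})^2/\zeta^4\rceil$.
> - Draw $c$ samples. For each mode $i$, read the mode-$i$ fibers through them, and let the columns of $Q_i$ be an orthonormal basis of their span.
> - Let $B=\mathrm{Select}([d],D,aa^T,\tau_0)$.
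> - Return $A'=B\gamma$, where $\gamma$ is an estimate of $WB^TA$ such that
> $$\|B\gamma-(\mathrm{Id}-N_B)A\|\le\tau_0\|A\|.\tag{5}$$
>
> **Procedure** $\mathrm{Select}(S,j,\rho,\tau)$
>
> Set $\theta=\tau/(4\Lambda)$, let $B$ have no columns, and repeat the following round.
>
> 1. Let $\sigma=N_B\rho N_B$.
> 2. Form a list of candidate matrices $Z$.
>    - If $S=\{i\}$, the only candidate is $Q_i$.
>    - If $|S|\ge2$ and $j=0$, there are none.
>    - Otherwise, for each split $(I,J)$ of $S$, let $C=\mathrm{Select}(I,j-1,\sigma_I,\theta)$ and $R^T=\mathrm{Select}(J,j-1,\sigma_J,\theta)$, and take $Z=C\otimes R^T$.
> 3. For each candidate with at least one column, obtain symmetric estimates $\tilde G,\tilde\Gamma$ with
> $$\|\tilde G-Z^T\sigma Z\|_2\le\theta^2/4,\qquad\|\tilde\Gamma-Z^TZ\|_2\le1,\tag{6}$$
> and maximize $\alpha^T\tilde G\alpha$ subject to $\alpha^T(\tilde\Gamma+2\,\mathrm{Id})\alpha\le1$.
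> 4. If some maximum exceeds $3\theta^2/4$, append $b=Z\alpha$ to $B$ for one such candidate. Otherwise return $B$.

*Figure 2: The NestedCUR algorithm.*

We call the columns appended in step 4 *atoms*. An atom on a single mode is a linear combination of fibers of $A$ and is stored as an explicit vector. Any other atom has the unfolding $b_{(I)}=CUR$, where $U$ is $\alpha$ arranged as a matrix, and is stored in this factored form.

The operators $\rho$ and $\sigma$ are never formed. They enter only through the small matrices in (6), which are estimated by sampling. We call a run *accurate* if all of its estimates satisfy (5) and (6).

### 3.2 Analysis of the Implementation and Running Time

The smallest value of $\theta$ that can occur is $\theta_*=\tau_0(4\Lambda)^{-D-1}$. Put $M=\lceil4/\theta_*^2\rceil$. The next three lemmas hold at any point of a run at which all earlier estimates have satisfied (6).

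**Lemma 2** *Every call has $\operatorname{tr}\rho\le1$ and appends at most $M$ atoms to its matrix $B$. Every atom $b=Z\alpha$ is nonzero and satisfies $\|b\|^2+\|\alpha\|^2\le1$.*

*Proof:* The first call has trace 1. Conjugation by $N_B$ does not increase the trace, and partial traces preserve it. By (6), $\tilde\Gamma+2\,\mathrm{Id}\succeq Z^TZ+\mathrm{Id}$, which gives $\|b\|^2+\|\alpha\|^2\le1$. Using (6) again, an appended atom has

$$|b|_\sigma^2\ge3\theta^2/4-\theta^2/4=\theta^2/2.$$

The operator $\rho$ is fixed during a call. By Lemma 1(b), each atom decreases $\operatorname{tr}(\rho N_B)\in[0,1]$ by at least $\theta^2/4$. ∎

We next show how to sample from atoms. A *weighted sampler* for $u\in E_S$ *with bound $\nu$* produces a random pair $(z,\omega)\in[n]^S\times[0,\infty)$ such that, for every $x$,

$$\mathbf E[\omega\,1_{z=x}]=|u(x)|,\qquad\mathbf E[\omega^21_{z=x}]\le\nu.\tag{7}$$

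Running two samplers independently and multiplying their weights gives a sampler for the tensor product, and the bounds multiply. Used alone, this construction would square the bound at every level. Resampling prevents that.

**Lemma 3** *Every atom has a weighted sampler with bound 2. One draw from it, or the evaluation of one entry of the atom, takes time $ndM^{O(D)}$.*

*Proof:* For an explicit vector $b$ with $0<\|b\|\le1$, draw $z$ with probability $b(z)^2/\|b\|^2$ and set $\omega=\|b\|^2/|b(z)|$. Then (7) holds with $\nu=1$.

Otherwise $b=\sum_{p,q}U_{pq}\,c_p\otimes r_q$, where the $c_p$ and $r_q$ are atoms of the next level. By Lemma 2, $L=\sum_{p,q}|U_{pq}|\le M$. Put

$$b^+(x)=\sum_{p,q}|U_{pq}|\,|c_p(x_I)|\,|r_q(x_J)|\ \ge\ |b(x)|.$$

Choose $(p,q)$ with probability $|U_{pq}|/L$. Draw $(z',\omega')$ and $(z'',\omega'')$ independently from the samplers of $c_p$ and $r_q$. Give the index $z=(z',z'')$ the weight $L\omega'\omega''|b(z)|/b^+(z)$, or 0 if $b^+(z)=0$. By induction, this is a weighted sampler for $b$ with bound $4L^2\le4M^2$.

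Now take $m=4M^2$ independent draws $(z_i,\omega_i)$ from this preliminary sampler, and let

$$\Omega=\frac1m\sum_{i=1}^m\omega_i|b(z_i)|.$$

If $\Omega=0$, return any index with weight 0. Otherwise choose $i$ with probability $\omega_i|b(z_i)|/(m\Omega)$, and return $z=z_i$ and $\omega=\Omega/|b(z_i)|$.

An index $x$ with $b(x)=0$ never receives positive weight. For any other $x$,

$$\mathbf E[\omega1_{z=x}]=\frac1m\sum_i\mathbf E[\omega_i1_{z_i=x}]=|b(x)|.$$

Moreover $\mathbf E[\omega_i|b(z_i)|]=\|b\|^2$. Separating the first term of $\Omega$ from the others, which are independent of it, we get

$$\mathbf E[\omega^21_{z=x}]=\frac{\mathbf E[\omega_11_{z_1=x}\Omega]}{|b(x)|}\le\frac{4M^2}{m}+\frac{m-1}{m}\|b\|^2\le2.$$

A draw or an evaluation makes $M^{O(1)}$ draws and evaluations at the next level, and there are at most $D+1$ levels. This gives the running time. ∎

Call a tensor *simple* if it is an atom, a column of some $Q_i$, or a tensor product of two atoms. A simple tensor $p$ has norm at most 1 and a weighted sampler with bound 4. For any tensor $q$ on the same modes whose entries are available, the variable

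$$\omega\,\operatorname{sign}(p(z))\,q(z)\tag{8}$$

has mean $\langle p,q\rangle$ and second moment at most $4\|q\|^2$.

Call an operator *elementary* if it equals $pq^T\otimes\mathrm{Id}$, where $p,q\in E_T$ are simple and $T\subseteq[d]$.

**Lemma 4** *Let $O=O_\ell\cdots O_1$ be a product of elementary operators. From one sample of $A$, two queries, $\ell$ weighted draws, and $2\ell$ evaluations of simple tensors, one can compute a random variable $Y$ with $\mathbf E[Y]=a^TOa$ and $\mathbf E[Y^2]\le4^\ell$.*

*Proof:* We construct pairs $(z^i,\xi_i)$ such that, for all $x\in[n]^d$,

$$\mathbf E[\xi_i1_{z^i=x}]=(O_i\cdots O_1a)(x),\qquad\mathbf E[\xi_i^21_{z^i=x}]\le4^i.\tag{9}$$

Let $z^0$ be a sample of $A$ and $\xi_0=1/a(z^0)$. Then (9) holds for $i=0$.

If $O_i=pq^T\otimes\mathrm{Id}$ acts on the modes $T$, draw $(y,\omega)$ independently from the sampler of $p$. Obtain $z^i$ from $z^{i-1}$ by replacing the coordinates in $T$ with $y$, and set

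$$\xi_i=\xi_{i-1}\,q(z^{i-1}_T)\,\omega\,\operatorname{sign}(p(y)).$$

Summing over the possible values $x'$ of $z^{i-1}_T$ gives the first identity in (9). It also gives the second moment bound $4\cdot4^{i-1}\sum_{x'}q(x')^2\le4^i$.

Finally, let $Y=\xi_\ell\,a(z^\ell)$. Both claims follow from (9) and $\|a\|=1$. The tensor $a$ enters $Y$ only through the ratio $A(z^\ell)/A(z^0)$, so $\|A\|$ is not needed. ∎

**Lemma 5** *The NestedCUR algorithm can be implemented so that its run is accurate with probability at least $1-\delta/2$ and takes time*

$$n\,(|\mathcal D|/\epsilon)^{O(D)}\,(2\Lambda)^{O(D^2)}\,(1+\log(1/\delta))^{O(1)}.\tag{10}$$

*Proof:* Consider a call at recursion depth $i\le D$. Let $N_0,\dots,N_i$ be the current operators $N_B$ along the call stack, starting from the first call. An operator acting on some modes commutes with tracing out the other modes. By induction on $i$, the current $\sigma$ is therefore the partial trace of $rr^T$, where $r=N_i\cdots N_0a$. Hence, for columns $p,q$ of a candidate $Z$,

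$$p^T\sigma q=a^TN_0\cdots N_i\,(qp^T\otimes\mathrm{Id})\,N_i\cdots N_0\,a.\tag{11}$$

Expand each $N_t$ by (2). Then (11) becomes a sum of at most $(M^2+1)^{2D+2}$ terms. Up to sign, each term is a product of at most $2D+2$ entries of matrices $W$ and one number $a^TOa$, where $O$ is a product of at most $2D+3$ elementary operators. Every one of these factors has absolute value at most 1.

Suppose that the numbers $a^TOa$, and the inner products between simple tensors, are estimated to within $\eta$, where $2M\eta(2D+3)\le1$. Then each $B^TB$ is known to within $M\eta\le1/2$ in the spectral norm. Inverting gives an estimate $\tilde W$ with $\|\tilde W\|_2\le2$ and $\|\tilde W-W\|_2\le2M\eta$. Each term of (11) thus has error at most

$$(1+2M\eta)^{2D+3}-1\le4(2D+3)M\eta.$$

A candidate has at most $\max(c,M^2)$ columns, and $\theta^2/4\ge1/M$. So both bounds in (6) hold for a suitable $\eta=1/(cM^{O(D)})$.

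For (5), estimate each entry of $B^TA$ to within $\eta\|A\|$, using (8) with $q=A$, and multiply by $\tilde W$. Since $\|B\|_2\le\sqrt M$, the error in $B\gamma$ is at most $4M^2\eta\|A\|$. This is at most $\tau_0\|A\|$ for $\eta$ of the same form.

Each call has at most $M+1$ rounds, and each round makes at most $2|\mathcal D|$ further calls. Hence the number of scalar estimates is at most $P=c^2(|\mathcal D|M)^{O(D)}$. Compute each one as a median of means of $O(4^{2D+3}\eta^{-2}\log(2P/\delta))$ fresh trials. Conditioned on the earlier estimates being within tolerance, Lemma 4 and (8) show that it fails with probability at most $\delta/(2P)$. A union bound gives accuracy with probability at least $1-\delta/2$.

Forming the $Q_i$ takes time $O(d^2nc^2)$, and forming an atom on one mode takes time $O(nc)$. Together with Lemma 3 and $d\le|\mathcal D|$, substituting the values of $M$ and $c$ gives (10). A run that exceeds this time or meets an undefined step is stopped and returns 0. ∎

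### 3.3 Analysis of the Approximation Error

Let $\Pi_i=Q_iQ_i^T$, $\Pi_S=\bigotimes_{i\in S}\Pi_i$, and $\Pi=\Pi_{[d]}$. Two lemmas precede the main theorem. The first bounds the error inside the range of $\Pi$, and the second bounds the error outside it.

**Lemma 6** *In an accurate run, the matrix $B$ returned by $\mathrm{Select}(S,j,\rho,\tau)$ satisfies*

$$|N_B\Pi_Sw|_\rho\le\tau\qquad\text{for all }w\in K_j(S).$$

*Proof:* Consider the last round of the call, in which no candidate succeeded. Since $\sigma=N_B\rho N_B$, we must show that $|\Pi_Sw|_\sigma\le\tau$. We first claim that, for every candidate $Z$ of this round,

$$\|\alpha\|\le1\ \text{ and }\ \|Z\alpha\|\le1\quad\Longrightarrow\quad|Z\alpha|_\sigma\le2\theta.\tag{12}$$

This is trivial if $Z$ has no columns. Otherwise (6) gives $\alpha^T(\tilde\Gamma+2\,\mathrm{Id})\alpha\le\|Z\alpha\|^2+3\|\alpha\|^2\le4$. Thus $\alpha/2$ is feasible in step 3, and $|Z\alpha/2|^2_\sigma\le3\theta^2/4+\theta^2/4$. This proves (12).

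If $S=\{i\}$, apply (12) with $\alpha=Q_i^Tw$. If $|S|\ge2$ and $j=0$, then $w=0$. For the remaining case we use induction on $j$.

Take a term $u_t\otimes v_t$ of (4), with split $(I,J)$, and put $u=\Pi_Iu_t$ and $v=\Pi_Jv_t$. Let $C$ and $R^T$ be the matrices computed for this split in the last round. Set $u'=u-N_Cu$ and $v'=v-N_{R^T}v$, so that

$$u\otimes v=u'\otimes v'+(N_Cu)\otimes v+u'\otimes(N_{R^T}v).\tag{13}$$

By Lemma 1(a), $u'=C\beta$ and $v'=R^T\beta'$, where $\beta,\beta',u',v'$ all have norm at most 1. Applying (12) with $\alpha=\beta\otimes\beta'$ gives $|u'\otimes v'|_\sigma\le2\theta$.

The two recursive calls were made with $\sigma_I$ and $\sigma_J$, for this same $\sigma$. Hence (1) and the induction hypothesis give

$$|(N_Cu)\otimes v|_\sigma\le|N_Cu|_{\sigma_I}\le\theta,\qquad|u'\otimes(N_{R^T}v)|_\sigma\le|N_{R^T}v|_{\sigma_J}\le\theta.$$

By (13), $|u\otimes v|_\sigma\le4\theta$. Summing over the terms of (4) yields $|\Pi_Sw|_\sigma\le4\Lambda\theta=\tau$. ∎

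**Lemma 7** *With probability at least $1-\delta/2$, every $w\in K_D([d])$ satisfies $|\langle A-\Pi A,w\rangle|\le\tau_0\|A\|$.*

*Proof:* The mode-$i$ fiber through a sample is a column of $A_{(i)}$, drawn with probability proportional to its squared length. By Theorem 1, (3), and a union bound, with probability at least $1-\delta/2$ we have $\|(\mathrm{Id}-\Pi_i)A_{(i)}\|_2\le\zeta\|A\|$ for all $i$.

Next, $\|w_{(i)}\|_*\le\Lambda^j$ whenever $w\in K_j(S)$ and $i\in S$. This is clear if $|S|=1$ or $j=0$. In general it follows from (4) by induction, because $\|(u\otimes v)_{(i)}\|_*=\|u_{(i)}\|_*\|v\|$ when $i$ is a mode of $u$.

Finally, write

$$A-\Pi A=\sum_{i=1}^d\Pi_1\cdots\Pi_{i-1}(\mathrm{Id}-\Pi_i)A.$$

The mode-$i$ unfolding of the $i$th term has spectral norm at most $\zeta\|A\|$, since the other projectors act on its column index. Therefore $|\langle A-\Pi A,w\rangle|\le d\zeta\Lambda^D\|A\|=\tau_0\|A\|$. ∎

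We can now prove the main theorem of this section.

**Theorem 2** *Let $A\in\mathbb R^{[n]^d}$ be any nonzero tensor, given by samples and queries. The NestedCUR algorithm runs in time (10), and with probability at least $1-\delta$ its output satisfies*

$$|\langle A-A',H\rangle|\le\epsilon\|A\|_F\|H\|_F,\tag{14}$$

$$\|A-A'\|_F^2\le\|A-H\|_F^2+\epsilon\|A\|_F^2,\tag{15}$$

*simultaneously for $H=0$ and for all $H$ with $H/\|H\|_F\in K_D([d])$.*

*Proof:* Assume that the run is accurate and that the conclusion of Lemma 7 holds. Let $B$ be the matrix returned by the first call, and put $X=N_BA$ and $A^*=A-X$.

The tensor $A^*$ is a linear combination of atoms, so $\Pi A^*=A^*$. Thus, for $w\in K_D([d])$,

$$\langle X,w\rangle=\langle A,N_B\Pi w\rangle+\langle A-\Pi A,w\rangle.$$

Lemma 6 with $\rho=aa^T$ bounds the first term, and Lemma 7 bounds the second. Hence

$$|\langle X,H\rangle|\le2\tau_0\|A\|\|H\|.\tag{16}$$

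By (5), $\|A'-A^*\|\le\tau_0\|A\|$, and (14) follows.

Since $\|X\|\le\|A\|$, (5) also gives

$$\|A-A'\|^2\le\|X\|^2+3\tau_0\|A\|^2.\tag{17}$$

If $\|H\|>2\|A\|$, then $\|A-H\|\ge\|A\|\ge\|X\|$, and (17) proves (15). Otherwise we use $\langle X,A^*\rangle=A^TN_B(\mathrm{Id}-N_B)A\ge0$ and (16) to obtain

$$\|A-H\|^2=\|X+A^*-H\|^2\ge\|X\|^2-2\langle X,H\rangle\ge\|X\|^2-8\tau_0\|A\|^2.$$

Combining this with (17) and $11\tau_0=\epsilon$ proves (15). ∎

## 4 Circuits, Trees, and Grammars

### 4.1 Reduction to Logarithmic Depth

Given $\mathcal S$, let $\mathcal D$ consist of the members of $\mathcal S$ and all nonempty differences $S\setminus S'$ with $S,S'\in\mathcal S$. Thus $|\mathcal D|\le2|\mathcal S|^2$. Put $D=4\lceil\log_2d\rceil$. We follow the depth reduction of [24], keeping track of scopes and norms.

**Lemma 8** *Let $H\ne0$ be the output of a circuit over $\mathcal S$ with at most $s$ gates and $\|\bar H\|\le s\|H\|$. Then $H/\|H\|\in K_D([d])$ for $\Lambda=s^3$.*

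*Proof:* Write $|h|=|S_h|$. The *value* of a downward path from a gate $h$ to a gate $v$ is the product of the weights on the path, times the tensor product of the children that the path leaves aside at product gates. The path of length zero has value 1. Let $[h:v]\in E_{S_h\setminus S_v}$ be the sum of the values of all such paths. We need two identities.

First, if $|h|\ge2$, then

$$h=\sum_r[h:r]\otimes(r'\otimes r'').\tag{18}$$

The sum is over the product gates $r$ reachable from $h$ such that $|r|>|h|/2$ and both children $r',r''$ have size at most $|h|/2$. To see this, expand $h$ downward through gates of size greater than $|h|/2$. Such a gate is never an input. A sum gate is expanded by linearity. A product gate either is one of the gates $r$, or has exactly one child of size greater than $|h|/2$, and we continue into that child.

Second, if $e=|h|-|v|\ge2$, then

$$[h:v]=\sum_t[h:t]\otimes([t':v]\otimes t'').\tag{19}$$

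The sum is over the product gates $t$ on paths from $h$ to $v$ such that $|t|>|v|+e/2\ge|t'|$. Here $t'$ is the child whose scope contains $S_v$, and $t''$ is the other child. The identity holds because every path crosses the size $|v|+e/2$ exactly once. The scopes of $[h:t]$ and $[t':v]$ have size at most $e/2$, and $|t''|\le e$. When $|t''|\ge2$, we expand $t''$ further by (18).

Call the gates, and the tensors $[h:v]$ with nonempty scope, *pieces*. We have shown that a piece $P$ on $e\ge2$ modes is a sum of at most $s^2$ terms. Each term is a product of at most five factors, and each factor is a scalar or a piece on at most $e/2$ modes. In particular, at least two of the factors are not scalars. With the bracketing displayed in (18) and (19), the partial products have scopes $S_t\setminus S_v$, $S_{t''}$, or $S_r$, all of which belong to $\mathcal D$.

Let $\bar P$ be the corresponding piece of the circuit of absolute values, so that $|P|\le\bar P$ entrywise. We claim that if $\bar P\ne0$ and the scope $S$ of $P$ has at most $2^i$ modes, then

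$$P/\|\bar P\|\in K_{4i}(S)\quad\text{for }\Lambda=s^2.\tag{20}$$

This is clear when $|S|=1$. Otherwise, expand $P$ and $\bar P$ in the same way. All terms in the expansion of $\bar P$ are nonnegative, so each has norm at most $\|\bar P\|$. Discard the terms in which a barred factor vanishes, since they vanish in $P$ as well.

Divide each remaining factor by the norm of its barred version, and absorb the scalars. Then $P/\|\bar P\|$ is a combination of at most $s^2$ products, with coefficients of absolute value at most 1. By induction, each product has between two and five factors from the sets $K_{4i-4}$. Forming the inner brackets takes at most three levels, so each product equals $u\otimes v$ with $u$ and $v$ in the sets $K_{4i-1}$. This proves (20).

Apply (20) to $P=H$. Multiplying by $\|\bar H\|/\|H\|\le s$ gives a unit tensor, and raises the outermost sum of coefficients to at most $s^3$. ∎

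**Lemma 9** *Let $H\neq0$ be a tree network over $\mathcal S$ of rank at most $s$. Then $H/\|H\|\in K_D([d])$ for $\Lambda=s$.*

*Proof:* Let $V_S$ be the column space of $H_{(S)}$. For disjoint $I$ and $J$ we have $V_{I\cup J}\subseteq V_I\otimes V_J$, and $\dim V_S=\dim V_{[d]\setminus S}$. Consequently $\dim V_{S\setminus S'}\le s^2$ for any two nodes $S'\subsetneq S$.

Regard the tree as a circuit with only input and product gates. Then (18) and (19) have one term each. They show that any node, or difference of nested nodes, of size $e\ge2$ can be divided into parts of size at most $e/2$ by at most four successive splits. Every set that occurs is again a node or a difference of nested nodes. Iterating gives a tree of depth at most $D$, all of whose nodes lie in $\mathcal D$ and satisfy $\dim V_S\le s^2$.

At a split $(I,J)$ of this new tree, any $w\in V_{I\cup J}$ with $\|w\|\le1$ has a singular value decomposition with at most $s^2$ terms and with singular vectors in $V_I$ and $V_J$. Its singular values sum to at most $s$. Induction from the leaves completes the proof. ∎

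Theorem 2 and Lemmas 8 and 9 give our main result.

**Theorem 3** *Let $\mathcal S$ be a given family as in Section 2.4, let $s\ge2$, and let $\epsilon,\delta\in(0,1)$. Let $A\in\mathbb R^{[n]^d}$ be any nonzero tensor, given by samples and queries. Run the NestedCUR algorithm with $\mathcal D$ and $D$ as above and $\Lambda=s^3$. It takes time*

$$n\,(|\mathcal S|/\epsilon)^{O(\log d)}\,s^{O(\log^2d)}\,(1+\log(1/\delta))^{O(1)},$$

*and with probability at least $1-\delta$ its output satisfies (14) and (15) for all $H\in\mathcal H(\mathcal S,s)$.*

### 4.2 Comparison with Tree Networks

We now show that Theorem 3 cannot be obtained by searching for a good tree. The construction is in the spirit of the lower bounds for structured Boolean circuits in [17].

**Theorem 4** *Let $\ell\ge3$ be odd, $d=\ell^2$, and $n=4$. There is a unit tensor $\Phi$, computed by a nonnegative circuit over intervals with $O(d^{3/2})$ gates, such that every tree network $H$ of rank at most $k$, on any tree, satisfies*

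$$|\langle\Phi,H\rangle|\le\left((5/7)^{\ell/2}+\ell^{3/2}\sqrt k\,2^{-\ell/18}\right)\|H\|.$$

*Proof:* Number the positions of a block by $0,\dots,\ell-1$. For $0\le m<\ell$, consider the words that consist of a palindrome over $\{1,2\}$ in positions $0,\dots,m$, followed by a possibly empty palindrome over $\{3,4\}$. Let $\phi_m$ be the normalized indicator of these words. The $\phi_m$ have disjoint supports. Put

$$\phi=\ell^{-1/2}\sum_m\phi_m,\qquad\Phi=\phi^{\otimes\ell}.$$

Building each palindrome outward from its center gives a nonnegative circuit over intervals with $O(\ell^3)$ gates.

Two distinct positions $i,i'$ are mirror images in $\phi_m$ exactly when $i+i'\equiv m\pmod\ell$. Each mirror pair contributes a factor that is a $2\times2$ identity matrix divided by $\sqrt2$. So if a set $T$ separates $x_m$ of these pairs, then $\|(\phi_m)_{(T)}\|_2=2^{-x_m/2}$.

Suppose that $\ell/3\le|T|\le2\ell/3$. Then $\sum_mx_m=|T|(\ell-|T|)\ge2\ell^2/9$, and each $x_m\le\ell/2$. Hence at least $2\ell/7$ values of $m$ have $x_m\ge\ell/9$. Let $\chi$ be the part of $\phi$ coming from those values, and let $\psi=\phi-\chi$. Then

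$$\|\psi\|^2\le5/7,\qquad\|\chi_{(T)}\|_2\le\sqrt\ell\,2^{-\ell/18}.$$

Now fix the tree of $H$. For each block $j$, some node $S_j$ contains between $\ell/3$ and $2\ell/3$ positions of that block: descend from the root, always into a child holding the larger share of the block. Let $\phi=\psi_j+\chi_j$ be the corresponding decomposition. Then

$$\Phi=\psi_1\otimes\cdots\otimes\psi_\ell+\sum_{j=1}^\ell\psi_1\otimes\cdots\otimes\psi_{j-1}\otimes\chi_j\otimes\phi^{\otimes(\ell-j)}.$$

The first term has norm at most $(5/7)^{\ell/2}$. The unfolding of the $j$th summand at $S_j$ is a Kronecker product with spectral norm at most $\sqrt\ell\,2^{-\ell/18}$. Since $\|H_{(S_j)}\|_*\le\sqrt k\|H\|$, the theorem follows. ∎

Thus every tree network of rank $2^{o(\sqrt d)}$ has squared distance at least $1-2^{-\Omega(\sqrt d)}$ from $\Phi$. By contrast, Theorem 3 approximates $\Phi$ to squared error $\epsilon$ in quasi-polynomial time.

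### 4.3 Learning Unambiguous Context-Free Languages

Let $\mathcal G_g$ be the set of unambiguous context-free grammars over the alphabet $[n]$ that are in Chomsky normal form and have at most $g$ rules. Let $L_d(G)$ be the set of words of length $d$ generated by $G$. For probability distributions $P$ and $Q$, let $\mathrm F(P,Q)=\big(\sum_x\sqrt{P(x)Q(x)}\big)^2$ be their fidelity.

**Theorem 5** *Each of the following tasks can be performed with probability at least $1-\delta$ in time*

$$n\,\epsilon^{-O(\log d)}\,(gd)^{O(\log^2d)}\,(1+\log(1/\delta))^{O(1)}.$$

*In each case the output is described by a circuit that can be evaluated without further access to the input.*

*(a) Given uniform samples from, and membership queries to, any nonempty set $T\subseteq[n]^d$, find a set $T'$ with*

$$|T\triangle T'|\le4\min_{G\in\mathcal G_g}|T\triangle L_d(G)|+\epsilon|T|.$$

*In particular, $|T\triangle T'|\le\epsilon|T|$ if $T=L_d(G)$ for some $G\in\mathcal G_g$.*

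*(b) Given a known product distribution $\mu$ and membership queries to any $T\subseteq[n]^d$, find a set $T'$ with*

$$\mu(T\triangle T')\le4\min_{G\in\mathcal G_g}\mu(T\triangle L_d(G))+\epsilon.$$

*(c) Given samples from any distribution $P$ on $[n]^d$, and queries to its probabilities up to a common factor, find a distribution $P'$, specified up to normalization, with*

$$\mathrm F(P,P')\ge\sup_Q\mathrm F(P,Q)-\epsilon.$$

*Here $Q$ ranges over the distributions of probabilistic grammars whose underlying grammar is in $\mathcal G_g$, conditioned on length $d$.*

*Proof:* Let $\mathcal S$ be the family of intervals, and fix $G\in\mathcal G_g$. For a nonterminal $X$ and an interval $I$, let $X_I(x)$ be the number of parse trees of $x\in[n]^I$ with root $X$. For $|I|\ge2$,

$$X_I=\sum_{X\to YZ}\ \sum_{I=I'I''}Y_{I'}\otimes Z_{I''},\tag{21}$$

where the inner sum is over the divisions of $I$ into two consecutive intervals. This is a nonnegative circuit over $\mathcal S$ with $O(gd^3)$ gates. Since $G$ is unambiguous, its output at the start symbol is the indicator $1_L$ of $L=L_d(G)$. We apply Theorem 3 with $s=O(gd^3)$.

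For (a), take $A=1_T$, so that a sample of $A$ is a uniform element of $T$. Using (15) with $H=1_L$ and accuracy $\epsilon/4$ gives

$$\|A-A'\|^2\le|T\triangle L|+\epsilon|T|/4.$$

Let $T'=\{x:A'(x)\ge1/2\}$. Every element of $T\triangle T'$ contributes at least $1/4$ to the left side.

For (b), take $A=\sqrt\mu\,(2\cdot1_T-1)$, so that $\|A\|=1$ and a sample of $A$ is a draw from $\mu$. Since $\sqrt\mu$ is a product tensor, $H=\sqrt\mu\,(2\cdot1_L-1)$ is computed by rescaling the inputs of (21) and adding $O(d)$ gates. For this circuit $\|H\|=1$ and $\|\bar H\|\le3$. Also $\|A-H\|^2=4\mu(T\triangle L)$. Let $T'=\{x:A'(x)\ge0\}$. Every $x\in T\triangle T'$ contributes at least $\mu(x)$ to $\|A-A'\|^2$, and (15) gives the claim.

For (c), take $A=\sqrt P$. The unknown common factor only rescales (15), so we may assume that $\|A\|=1$. Each word has at most one parse tree. Therefore any nonnegative multiple of $\sqrt Q$ is computed by inserting the square roots of the rule probabilities into (21) and rescaling the output. The best such multiple $H$ has $\|A-H\|^2=1-\mathrm F(P,Q)$.

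If $A'=0$, then (15) gives $\mathrm F(P,Q)\le\epsilon$, and any $P'$ will do. Otherwise let $P'=(A')^2/\|A'\|^2$. Then

$$1-\mathrm F(P,P')\le1-\frac{\langle A,A'\rangle^2}{\|A'\|^2}\le\|A-A'\|^2\le1-\mathrm F(P,Q)+\epsilon.\qquad∎$$

The error in (a) is measured against $|T|$ and not against $n^d$. The guarantee is therefore meaningful for languages, such as those of balanced brackets, that contain only an exponentially small fraction of all strings.

## 5 Discussion and Conclusion

The spectral norm bound of [9] says that a small length-squared sample captures every correlation between a matrix and a rank-one matrix. Theorem 3 gives the same conclusion, at quasi-polynomial cost for families of polynomial size, with small nonnegative circuits in place of rank-one matrices. The algorithm never identifies a tree or parses a sample. It only needs to find, at some allowed split, a product that correlates with the current residual.

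Additive error cannot be avoided in this model. Let $A$ be the all-ones tensor with one uniformly random entry changed to 2. It has a nonnegative circuit over intervals with $O(d)$ gates, so a relative error bound would require exact recovery. However, $o(n^d)$ samples and queries find the changed entry with probability $o(1)$.

The results have several limitations. The running time is quasi-polynomial, and the output is a signed circuit that may be much larger than the circuits it competes with. The family $\mathcal S$ must be supplied; allowing all subsets keeps the time linear in $n$ but makes the bound exponential in $d$. For an ambiguous grammar, Theorem 3 applies to the tensor that counts parse trees, but Theorem 5 makes no claim about the language itself. It remains open whether polynomial time is possible for intervals, and whether quasi-polynomial time is possible when the order of the modes is unknown.
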